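\documentclass{elsarticle}

\usepackage{amsmath, amsfonts, amssymb, amsthm}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{referencetheorem}{Theorem}
\renewcommand{\thereferencetheorem}{\Alph{referencetheorem}}
\newtheorem{referencelemma}[referencetheorem]{Lemma}
\theoremstyle{definition}\newtheorem*{definition}{Definition}

\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\n}[1]{\left\| #1 \right\|}
\newcommand{\br}[1]{\left( #1 \right)}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}
\title{On greedy approximation with a fixed relative error in the norming functionals}
\author{Claude}
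\date{Autonomous unpublished manuscript}

\begin{abstract}
The Approximate Weak Chebyshev Greedy Algorithm may diverge, even in a Hilbert
space, when norming functionals are computed with a fixed relative error
$0<\delta<1$. We show that convergence can be restored without improving the
accuracy. We consider all methods that request such functionals on the span of
the target and the selected elements, and use linear combinations of the answers
in the weak greedy selection. In an infinite-dimensional Hilbert space, the best
error that such a method can guarantee on the closed convex hull of an arbitrary
dictionary, after $m$ selections with a given weakness sequence $\{t_n\}$, has
the order
\[
\Big(1+\sum_{n=1}^m t_n^r\Big)^{-1/r},
\qquad r=\frac{\pi}{\arcsin(1-\delta)}.
\]
A method that converges for all dictionaries and elements exists if and only if
$\sum t_n^r=\infty$. In Banach spaces, with a constant weakness $0<t<1$, a
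convergent method exists for every $\delta<1$ exactly when the space is
reflexive, and a method with a uniform power rate on the convex hulls exists for
every $\delta<1$ exactly when it is superreflexive. Neither statement requires
smoothness of the norm.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{introduction}

The subject of this paper is the accuracy of computation that greedy
approximation requires. The Weak Chebyshev Greedy Algorithm (WCGA) of
V.\,N.~Temlyakov~\cite{T01} selects each new element with the help of a norming
functional of the current remainder. Its version with relative errors, the
AWCGA, was studied in~\cite{T05} and~\cite{D16}. A.\,V.~Dereventsov~\cite{D17}
allowed absolute errors as well and found necessary and sufficient conditions
for the convergence of the resulting gAWCGA.

Two obstructions appear in~\cite{D17}. First, the errors have to tend to zero
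along a subsequence. Any fixed relative error in the norming functional, however
small, can make the algorithm diverge in $\ell_2$. Second, even the exact
algorithm is sensitive to the geometry of the norm: smoothness is necessary for
its convergence and is not sufficient. A numerical procedure often has a fixed
relative accuracy, so one would like to know whether these obstructions come from
the inaccurate data or only from the way the algorithm uses them.

Let $X$ be a real Banach space. A dictionary $\D$ is a symmetric set of unit
vectors whose span is dense in $X$, and $A_1(\D)$ is its closed convex hull. Fix
an error $0\le\delta<1$ and a weakness sequence $\{t_n\}_{n=1}^\infty$, where
$0\le t_n\le1$. We keep the two operations through which the AWCGA obtains its
functionals and its elements, and let a method combine them linearly in any way.

\begin{definition}{\bf($\delta$-greedy method)}
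For $f\in X$ put $\Phi_0=\{0\}$ and $Z_0=\spn\{f\}$. At step $n\ge1$ the method
\begin{enumerate}
\item makes finitely many \emph{requests}: it names an element $x\in Z_{n-1}$
and receives a functional $F\in X^*$ with
\begin{equation}\label{request}
\n{F}\le1 \quad\text{and}\quad F(x)\ge(1-\delta)\n{x};
\end{equation}
\item makes one \emph{selection}: it names a linear combination $H$ of the
functionals received so far and receives an element $\phi_n\in\D$ with
\begin{equation}\label{selection}
H(\phi_n)\ge t_n\sup_{g\in\D}H(g);
\end{equation}
\item puts $\Phi_n=\spn\{\phi_1,\dots,\phi_n\}$ and $Z_n=\Phi_n+\spn\{f\}$ and,
possibly after finitely many requests from $Z_n$, outputs $G_n\in\Phi_n$.
\end{enumerate}
\end{definition}

A realization is any choice of answers that satisfies~\eqref{request}
and~\eqref{selection}. The answers may depend on the whole history, and no
linearity, continuity or randomness of the errors is assumed. A method converges
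if $G_n\to f$ for every dictionary, every $f$ and every realization. The AWCGA
with $\delta_n=\delta$ is a $\delta$-greedy method, and so are the approximate
relaxed algorithms of~\cite{DT} with this error in the functionals.

Our negative results hold however the coefficients of the linear combinations
are chosen. The methods that we construct know $\delta$ and $\{t_n\}$ in advance,
and those of Theorem~\ref{thm_banach} also know some constants of the space. They
use exact linear algebra in $Z_n$ and the values on $Z_n$ of the received
functionals. Except in Theorem~\ref{thm_single}, they never use the exact value
of a norm or an exact best approximation. Absolute errors are not considered.

Our main goal is to find the exact price of the error $\delta$ in a Hilbert
space. We show that the exponent $2$ in the classical rate and in the classical
convergence criterion has to be replaced by $\pi/\arcsin(1-\delta)$, and that
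nothing else changes. The optimal method has a long memory. It forms a weighted
sum of its previous functionals, and spends the inaccurate operation only on a
correction to that sum. The weights come from a fractional Sobolev norm in the
time variable.

Our second goal is to describe the Banach spaces in which every fixed error can
be tolerated. They are the reflexive spaces if one asks for convergence, and the
superreflexive spaces if one asks for a uniform rate. For comparison, the
convergence of the exact WCGA was proved in~\cite{DKT} for reflexive spaces with
a Fr\'echet differentiable Kadec--Klee norm.

The closest earlier results are those of~\cite{T05,D16,D17} and their extension
to a large class of algorithms by Dereventsov and Temlyakov~\cite{DT}. Their
convergence theorems all require the errors to vanish, at least along a
subsequence. Relative errors in the gradient are also studied in optimization
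(see~\cite{Vasin} and, for the Frank--Wolfe method, \cite{Hu}), and the
restriction to linear spans is the usual one for lower bounds
there~\cite{Nesterov}. Power estimates that depend on a stability constant are
known for \emph{linear} projections. We mention the theorems of V.\,I.~Gurarii
and N.\,I.~Gurarii~\cite{GG} and of James~\cite{J2} on basic sequences, and the
quasi-orthogonality theorem of Feischl~\cite{F}. The errors in~\eqref{request}
need not come from a linear map, so these results do not apply, but the recursion
in Section~\ref{sec_banach} is modelled on the blocking argument of~\cite{GG,J2}.

The results are stated in Section~\ref{sec_results}. Section~\ref{sec_hilbert}
contains the proofs for Hilbert spaces, and Sections~\ref{sec_banach}
and~\ref{sec_reflexive} those for Banach spaces.

\section{Convergence of greedy methods with a fixed error}\label{sec_results}

For $1<q\le2$ let $\mathcal P_q$ be the class of Banach spaces whose modulus of
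smoothness satisfies
\[
\rho(u)=\sup_{\n{x}=\n{y}=1}\frac{\n{x+uy}+\n{x-uy}}2-1\le\gamma u^q,
\qquad u>0,
\]
with some $\gamma>0$, and let $p=q/(q-1)$. Hilbert spaces belong to
$\mathcal P_2$. A space is superreflexive if every Banach space finitely
representable in it is reflexive.

Rates of convergence will be expressed through numbers $\epsilon\ge0$ and $A>0$
for which there is an element $f^\epsilon$ with
\begin{equation}\label{target}
\n{f-f^\epsilon}\le\epsilon \quad\text{and}\quad f^\epsilon/A\in A_1(\D).
\end{equation}
For every $f$ and every $\epsilon>0$ this holds with some $A$. The methods do not
know these numbers.

We first recall the estimate for exact computations (see~\cite{T01}
and~\cite[Theorem~5.2]{DT}).

\begin{referencetheorem}\label{ref_rate}
If $X\in\mathcal P_q$ and~\eqref{target} holds, then the WCGA satisfies
\[
\n{f-G_m}\le\max\Big\{2\epsilon,\
C(q,\gamma)(A+\epsilon)\Big(1+\sum_{n=1}^m t_n^p\Big)^{-1/p}\Big\}.
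\]
\end{referencetheorem}

In the AWCGA the functional of $f-G_n$ is computed with a relative error
$\delta_n$, and $G_n$ is a best approximation from $\Phi_n$ up to a factor
$1+\eta_n$. The following criterion is from~\cite{D16}. It is also the case of
relative errors in~\cite[Theorem~2]{D17}.

\begin{referencetheorem}\label{ref_criterion}
The AWCGA converges in all spaces of the class $\mathcal P_q$ exactly when
$\{\eta_n\}$ is bounded and, along some subsequence,
\[
\sum_{k=1}^\infty t_{n_k+1}^p=\infty
\quad\text{and}\quad
\delta_{n_k}+\eta_{n_k}=o(t_{n_k+1}^p).
\]
Otherwise it has a divergent realization in $\ell_q$.
\end{referencetheorem}

We say that an exponent $r$ is \emph{attained in $X$ with the error $\delta$} if
there is a constant $C$ such that for every weakness sequence some
$\delta$-greedy method satisfies
\begin{equation}\label{rate}
\n{f-G_m}\le C\Big(\epsilon+A\Big(1+\sum_{n=1}^m t_n^r\Big)^{-1/r}\Big),
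\qquad m\ge1,
\end{equation}
for all dictionaries, all $f,\epsilon,A$ as in~\eqref{target}, and all
realizations. Such a method converges if $\sum t_n^r=\infty$. Our main result is
the following.

\begin{theorem}\label{thm_main}
Let $X$ be an infinite-dimensional Hilbert space, $0<\delta<1$, and
\[
r=r(\delta)=\frac{\pi}{\arcsin(1-\delta)}.
\]
\begin{enumerate}
\item[(a)] The exponent $r$ is attained in $X$ with the error $\delta$, and the
constant in~\eqref{rate} depends only on $\delta$. If $t_n=t>0$ for all $n$, the
method makes at most $C(\delta,t)m^3$ requests in the first $m$ steps.
\item[(b)] For every weakness sequence there are a dictionary and an average $f$
of two of its elements such that every $\delta$-greedy method has a realization
with
\[
\n{f-G_m}\ge\frac{1-\delta}5\Big(1+\sum_{n=1}^m t_n^r\Big)^{-1/r}
\quad\text{for all } m\ge1.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}
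In an infinite-dimensional Hilbert space, and for $0<\delta<1$, a convergent
$\delta$-greedy method with the weakness sequence $\{t_n\}$ exists if and only if
\[
\sum_{n=1}^\infty t_n^{r(\delta)}=\infty.
\]
\end{corollary}

For a constant weakness the optimal rate is thus about $m^{-0.455}$ when
$\delta=0.01$, and is $m^{-1/6}$ when $\delta=1/2$.

If inner products in $Z_n$ are available, one request per step already gives
every smaller power of $m$. The algorithm is explicit. Here and below we identify
a Hilbert space with its dual.

\begin{definition}{\bf(AWCGA with memory)}
For $0<a<1/2$ define positive weights $w_j$ by
$(1-\zeta)^a=1-\sum_{j\ge1}w_j\zeta^j$. For each $n\ge1$, as long as
$f\notin\Phi_{n-1}$,
\begin{enumerate}
\item put $B_n=\sum_{j=1}^{n-1}w_jH_{n-j}$, and find $x_n\in Z_{n-1}$ such that
$B_n+x_n$ is orthogonal to $\Phi_{n-1}$ and $\ip{B_n+x_n}{f}=1$;
\item request a functional $F_n$ for $x_n$ and put
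$H_n=B_n+(1-\delta)\n{x_n}F_n$;
\item select $\phi_n$ with $H_n$, and let $G_n$ be the orthogonal projection of
$f$ onto $\Phi_n$.
\end{enumerate}
\end{definition}

If the weights were replaced by zeros, $x_n$ would be a positive multiple of
$f-G_{n-1}$, and we would get the AWCGA with $\eta_n=0$.

\begin{theorem}\label{thm_single}
Let $X$ be a Hilbert space, $0<\delta<1$, $t_n=t>0$, and $0<a<1/r(\delta)$. For
every dictionary and every $f\in A_1(\D)$, each realization of the AWCGA with
memory satisfies
\[
\n{f-G_m}\le C(a,\delta)\,t^{-1}m^{-a}.
\]
\end{theorem}

In Banach spaces we do not determine the best exponent for a given $\delta$. We
show that it is finite in superreflexive spaces, and that small errors cost
arbitrarily little in the exponent of Theorem~\ref{ref_rate}.

\begin{theorem}\label{thm_banach}
\begin{enumerate}
\item[(a)] If $X$ is superreflexive and $0\le\delta<1$, then some finite exponent
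is attained in $X$ with the error $\delta$.
\item[(b)] If $X\in\mathcal P_q$ and $r>p$, then $r$ is attained in $X$ with some
error $\delta=\delta(X,r)>0$.
\end{enumerate}
\end{theorem}

By waiting until the error drops below $\delta(X,r)$ we obtain the following
counterpart of Theorem~\ref{ref_criterion}, in which the errors are not tied to
the weakness sequence.

\begin{corollary}
Let $X\in\mathcal P_q$, and let the requests of step $n$ be answered with a known
error $\delta_n$, where $\delta_n\to0$ arbitrarily slowly. If $\sum t_n^r=\infty$
for some $r>p$, then a convergent method exists.
\end{corollary}

The last theorem identifies the spaces that tolerate every fixed error.

\begin{theorem}\label{thm_spaces}
Let $X$ be a Banach space and let $t_n=t$ for all $n$, where $0<t<1$.
\begin{enumerate}
\item[(a)] If $X$ is reflexive, a convergent $\delta$-greedy method exists for
every $\delta<1$. If $X$ is not reflexive, there is none for any $\delta>1/2$.
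\item[(b)] The space $X$ is superreflexive if and only if for every $\delta<1$
there is a $\delta$-greedy method for which $\n{f-G_m}\to0$ uniformly over all
dictionaries, all $f\in A_1(\D)$, and all realizations.
\end{enumerate}
\end{theorem}

\section{Proofs of Theorems~\ref{thm_main} and~\ref{thm_single}}
\label{sec_hilbert}

From now on $\sigma=1-\delta$. The notation introduced here and the first two
lemmas apply to any Banach space.

Let $E_n=\dist(f,\Phi_n)$. Once $f\in\Phi_n$ our methods output $f$, so in
proving upper estimates we assume that $E_n>0$ at all the steps considered. Let
$h_n\in Z_n^*$ be given by $h_n(f)=1$ and $h_n|_{\Phi_n}=0$. The affine sets
\[
\HH_n=\{H\in X^*: H|_{Z_n}=h_n\}
\]
decrease with $n$. By the Hahn--Banach theorem, for any $B\in X^*$
\begin{equation}\label{duality}
d_n(B):=\dist(B,\HH_n)=\n{h_n-B|_{Z_n}},
\qquad d_n(0)=1/E_n.
\end{equation}
We call $H$ a \emph{$K$-correction} of $B$ if $H\in\HH_n$ and
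$\n{H-B}\le Kd_n(B)$, where $n$ is the current number of selections.
Condition~\eqref{target} will be used in the form
\begin{equation}\label{target_dual}
H(f)\le A\sup_{g\in\D}H(g)+\epsilon\n{H},\qquad H\in X^*.
\end{equation}

The first lemma turns requests into corrections. The determinant estimate in its
proof is a standard tool for recursive least squares (see~\cite[Chapter~11]{CL}).

\begin{lemma}\label{lem_extension}
Let $Z\subset X$ have dimension $d$, let $0\ne h\in Z^*$ and $0<\omega<1$, and
put $K=\sigma^{-1}(1-\omega)^{-1/2}$. With
$O\big(\frac d\omega\log\frac{2d}{\omega\sigma}\big)$ requests from $Z$ one can
find a linear combination $U$ of the answers and an element $x\in Z$ such that
\[
U|_Z=h,\quad \n{U}\le K\n{h},\qquad h(x)=1,\quad \n{x}\le K/\n{h}.
\]
\end{lemma}

\begin{proof}
Take an integer $k$ of the stated size with $d+d\log(k/\sigma^2)\le\omega k$. We
request elements $x_1,\dots,x_k$, denote the answers by $F_1,\dots,F_k$, and
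consider the quadratic forms $Q_j(v)=\sum_{i\le j}F_i(v)^2$ on $Z$.

For $j\le d$ let $x_j$ be a non-zero element annihilated by $F_1,\dots,F_{j-1}$.
The matrix $\big(F_j(x_i)/\n{x_i}\big)_{i,j\le d}$ is triangular, and its
diagonal entries are at least $\sigma$. So the vectors $x_i/\n{x_i}$, $i\le d$,
form a basis of $Z$. In this basis $\det Q_d\ge\sigma^{2d}$, and
$\det Q_k\le k^d$ by Hadamard's inequality.

For $d\le j\le k$ let $x_{j+1}$ minimize $Q_j$ on $\{h=1\}$, and let $\mu_j$ be
the minimum. For $d\le j<k$ put $l_j=\max_{v\ne0}F_{j+1}(v)^2/Q_j(v)$, so that
$\det Q_{j+1}=(1+l_j)\det Q_j$. If $v\in\ker h$, then
$Q_j(x_{j+1}+v)=\mu_j+Q_j(v)$, and the Cauchy--Schwarz inequality gives
\[
F_{j+1}(x_{j+1})^2\le(1+l_j)\br{F_{j+1}(x_{j+1}+v)^2+Q_j(v)}.
\]
Hence $\mu_{j+1}\ge\mu_j+F_{j+1}(x_{j+1})^2/(1+l_j)$. Since
$1/(1+l)\ge1-\log(1+l)$,
\[
\sum_{j=d}^{k-1}\frac1{1+l_j}\ge k-d-\log\frac{\det Q_k}{\det Q_d}
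\ge(1-\omega)k.
\]
Let $x$ be the one of $x_{d+1},\dots,x_k$ with the least value $F_j(x_j)$. The
least norm on $\{h=1\}$ is $1/\n{h}$, so
\[
\frac{k}{K^2\n{h}^2}\le(1-\omega)k\sigma^2\n{x}^2\le\mu_k\le\frac{k}{\n{h}^2}.
\]
This proves the estimate for $x$. The functional
$U=\mu_k^{-1}\sum_{j\le k}F_j(x_{k+1})F_j$ vanishes on $\ker h$ and equals $1$ at
$x_{k+1}$. Thus $U|_Z=h$, and $\n{U}\le(k/\mu_k)^{1/2}\le K\n{h}$.
\end{proof}

Applying the lemma to $h_n-B|_{Z_n}$, a method can compute a $K$-correction $B+U$
of any linear combination $B$ of received functionals, for any $K>1/\sigma$. (If
$d_n(B)=0$, it takes $B$ itself.) Applying the lemma to $h_n$ and putting
$G_n=f-x$, it finds $G_n\in\Phi_n$ with
\begin{equation}\label{output}
\n{f-G_n}\le2E_n/\sigma.
\end{equation}
It therefore suffices to estimate $E_n$, and this can be done on finite blocks of
steps.

\begin{lemma}\label{lem_blocks}
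Suppose that any finite block $J$ of consecutive steps with
$T=\sum_{n\in J}t_n^r\ge1$ can be performed so that, whatever happened before, at
its end
\[
E_n\le C_0(\epsilon+AT^{-1/r})
\]
whenever~\eqref{target} holds. Then the exponent $r$ is attained, with a constant
depending only on $C_0$, $r$ and $\delta$.
\end{lemma}

\begin{proof}
Form consecutive blocks $J_0,J_1,\dots$, where $J_k$ is the shortest block whose
sum is at least $2^k$. This sum is at most $2^{k+1}$. If no further block exists,
perform the remaining selections with $H=0$. If $J_k$ is the last block completed
by step $m$, then $1+\sum_{n\le m}t_n^r\le2^{k+3}$, and~\eqref{rate} follows
from~\eqref{output} and the monotonicity of $E_n$. If no block is completed, then
$\sum_{n\le m}t_n^r<1$, and we use $E_m\le\n{f}\le\epsilon+A$.
\end{proof}

For the rest of this section $0<\delta<1$, $r=r(\delta)$ and $s=1/r$. Thus
\[
0<s<1/2,\qquad \sin\pi s=\sigma.
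\]
Until the end of the proof of Theorem~\ref{thm_main}, the letters $c$ and $C$
denote positive constants depending only on $\delta$. Step functions on $\R$ are
assumed to have compact support. For a step function $y$ put
\[
\E_0(y)=\frac12\iint_{\R^2}\frac{(y(u)-y(v))^2}{|u-v|^{1+2s}}\,du\,dv,
\qquad \E(y)=\E_0(y)+\n{y}_2^2.
\]
These quantities are finite because $s<1/2$. The same symbols with two arguments
denote the corresponding bilinear forms. We need the sharp fractional Hardy
inequality of Bogdan and Dyda~\cite[Theorem~1 and (5)]{BD}.

\begin{referencelemma}\label{ref_hardy}
Let $\beta=\Gamma(s+\frac12)^2/\Gamma(1+2s)$. For every
$y\in C_c^\infty(0,\infty)$, extended by zero to $\R$,
\[
\beta\int_0^\infty y(u)^2u^{-2s}\,du\le\sin(\pi s)\,\E_0(y).
\]
\end{referencelemma}

A step function supported in $[0,\infty)$ is a limit of its mollified right
translates in the norm $\E^{1/2}$. By Fatou's lemma the inequality holds for it
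too. The next lemma bounds the share of the energy that can be cancelled from the
right of a given point. The remainder term in it is what allows us to reach the
critical exponent.

\begin{lemma}\label{lem_cut}
Let a step function $y$ be equal to $\zeta$ on $(u_0-\ell,u_0)$, and let
$y_-=y\one_{(-\infty,u_0)}$. Then
\[
\E_0(y)-(1-\sigma^2)\E_0(y_-)\ge c\,\ell^{1-2s}\zeta^2.
\]
\end{lemma}

\begin{proof}
Let $y_+=y-y_-$. For $u,v>0$ put $y_1(u)=\sigma y(u_0-u)$, $y_2(v)=y(u_0+v)$ and
$\psi(u)=u^{s-1/2}$, and consider
\[
R=\int_0^\infty\!\!\int_0^\infty\frac{\psi(u)\psi(v)}{(u+v)^{1+2s}}
\br{\frac{y_1(u)}{\psi(u)}-\frac{y_2(v)}{\psi(v)}}^2du\,dv.
\]
Euler's beta integral gives
$\int_0^\infty\psi(v)(u+v)^{-1-2s}dv=\beta u^{-2s}\psi(u)$. Since $y_-$ and $y_+$
lie on opposite sides of $u_0$,
\[
\sigma\E_0(y_-,y_+)
=-\int_0^\infty\!\!\int_0^\infty\frac{y_1(u)y_2(v)}{(u+v)^{1+2s}}\,du\,dv.
\]
Expanding the square and using Lemma~\ref{ref_hardy}, we get
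\begin{align*}
R&=\beta\int_0^\infty\br{y_1(u)^2+y_2(u)^2}u^{-2s}du+2\sigma\E_0(y_-,y_+)\\
&\le\sigma^3\E_0(y_-)+\sigma\E_0(y_+)+2\sigma\E_0(y_-,y_+)
=\sigma\br{\E_0(y)-(1-\sigma^2)\E_0(y_-)}.
\end{align*}
On the square $(0,\ell)^2$ the weight in $R$ is at least $1/(4\ell^2)$. Therefore
\[
R\ge\frac1{4\ell}\min_{\lambda\in\R}
\int_0^\ell\br{\sigma\zeta u^{1/2-s}-\lambda}^2du=c\,\ell^{1-2s}\zeta^2,
\]
where $c>0$ because $u^{1/2-s}$ is not constant.
\end{proof}

We now construct the weights of the optimal method. Let $I_1,\dots,I_N$ be
consecutive intervals of positive length that partition $[0,1]$, and let
$I_{N+1}=[1,2]$. Identify $z\in\R^{N+1}$ with the function $\sum_kz_k\one_{I_k}$.
The form $\E$ is positive definite on $\R^{N+1}$. Completing squares, starting
from the last variable, we write it as
\begin{equation}\label{cholesky}
\E(z)=\sum_{k=1}^{N+1}\kappa_k\Big(z_k-\sum_{j<k}w_{kj}z_j\Big)^2,
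\qquad\kappa_k>0.
\end{equation}
Let $M_\nu(z)$ be the sum of the first $\nu$ terms in~\eqref{cholesky}. Using
$(z(u)-z(v))^2\le2z(u)^2+2z(v)^2$ when $u$ and $v$ do not lie in a common $I_k$,
we also find
\begin{equation}\label{inverse}
\E(z)\le\n{z}_2^2+C\sum_k|I_k|^{1-2s}z_k^2\le C\ell_*^{-2s}\n{z}_2^2,
\qquad\ell_*=\min_k|I_k|.
\end{equation}

\begin{lemma}\label{lem_column}
Let $0\le\nu\le N+1$ and $\lambda\in\R$, and let $z_k=\lambda$ for all $k>\nu$.
Then
\[
M_\nu(z)-(1-\sigma^2)\E(z)\ge
c\n{z}_2^2+c\,|I_\nu|^{1-2s}(z_\nu-\lambda)^2-C\lambda^2,
\]
where the middle term on the right is omitted for $\nu=0$ and $\nu=N+1$.
\end{lemma}

\begin{proof}
For $\nu=0$ we have $z=\lambda\one_{[0,2]}$, and for $\nu=N+1$ the left side
equals $\sigma^2\E(z)$. In both cases the claim is immediate.

Let $1\le\nu\le N$, and let $u_0$ be the right end of $I_\nu$. Take the vector
$z'$ that agrees with $z$ in the first $\nu$ coordinates and makes the remaining
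squares in~\eqref{cholesky} vanish. Then $M_\nu(z)=\E(z')$. Put
\[
\chi=\one_{[-1,2]},\qquad y=z'-\lambda\chi,\qquad y_-=y\one_{(-\infty,u_0)},
\]
so that $z=y_-+\lambda\chi$. With $\tilde y=y-(1-\sigma^2)y_-$, the left side of
the required inequality equals
\[
\br{\E(y)-(1-\sigma^2)\E(y_-)}+2\lambda\E(\tilde y,\chi)
+\sigma^2\lambda^2\E(\chi).
\]
By Lemma~\ref{lem_cut} the first term is at least
$\sigma^2\n{y}_2^2+c|I_\nu|^{1-2s}(z_\nu-\lambda)^2$. The function $\tilde y$ is
supported in $[-1,2]$, whence
\[
\E(\tilde y,\chi)=\int_{-1}^2\tilde y(u)
\br{1+\frac{(u+1)^{-2s}+(2-u)^{-2s}}{2s}}du.
\]
The weight here is integrable on $[-1,2]$ and bounded on $[0,1]$. The function
$\tilde y$ is constant on $(-1,0)$ and on $(1,2)$, and $|\tilde y|\le|y|$. Thus
\[
2|\lambda\E(\tilde y,\chi)|\le C|\lambda|\n{y}_2
\le\frac{\sigma^2}2\n{y}_2^2+C\lambda^2.
\]
It remains to note that $\n{z}_2^2\le2\n{y}_2^2+6\lambda^2$.
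\end{proof}

The lower estimate uses increments of a helix of von Neumann and
Schoenberg~\cite{NS}. Power weights as a source of conditional bases go back to
Babenko~\cite{Bab}, and the estimate of the angle below is the argument of Helson
and Szeg\H{o}~\cite{HS}.

\begin{lemma}\label{lem_helix}
For any weakness sequence there are vectors $\Delta_n$ in a separable Hilbert
space such that
\[
\n{\Delta_n}=t_n,\qquad
\Big\|\sum_{n\le m}\Delta_n\Big\|=\Big(\sum_{n\le m}t_n^r\Big)^{s},
\]
and $\sigma\big\|\sum_{j\le n}a_j\Delta_j\big\|\le
\big\|\sum_{j\le m}a_j\Delta_j\big\|$ for all $n\le m$ and all real $a_j$.
\end{lemma}

\begin{proof}
Complete the space of real step functions in the norm given by
$\n{y}^2=c_0\int_\R|\hat y(\xi)|^2|\xi|^{1-2s}d\xi$, where $c_0$ is chosen so
that $\n{\one_{[0,1]}}=1$. By scaling, $\n{\one_I}=|I|^s$ for every interval. Let
$\Delta_n$ be the indicators of consecutive adjacent intervals of lengths
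$t_n^r$. The two equalities follow.

Let $y_1$ and $y_2$ be step functions supported to the left and to the right of
some point. The function
$\Psi(\xi)=\iint y_1(u)y_2(v)e^{i\xi(v-u)}du\,dv$ is entire, and is
$O(|\xi|^{-2})$ in the closed upper half-plane. Cauchy's theorem gives
$\int_\R\Psi(\xi)(-i\xi)^{1-2s}d\xi=0$. On the real line
$(-i\xi)^{1-2s}=|\xi|^{1-2s}e^{-i\theta\operatorname{sgn}\xi}$, where
$\theta=\pi/2-\pi s$ and $\cos\theta=\sigma$. Hence
\[
|\ip{y_1}{y_2}|
=c_0\left|\int_\R\Psi(\xi)|\xi|^{1-2s}
\br{1-\sigma e^{-i\theta\operatorname{sgn}\xi}}d\xi\right|
\le\sqrt{1-\sigma^2}\,\n{y_1}\n{y_2}.
\]
This implies $\n{y_1+y_2}\ge\sigma\n{y_1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
We begin with part~(a) and verify the hypothesis of Lemma~\ref{lem_blocks}. Let
$n_1<\dots<n_N$ be the steps of the block at which the weakness is positive. At
the other steps we select with $H=0$. Take the partition with
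$|I_k|=t_{n_k}^r/T$ and the weights $w_{kj}$ from~\eqref{cholesky}. Let
$K=\sigma^{-1}(1-\omega)^{-1/2}$, where $\omega=c_1\ell_*^{2s}$ and the constant
$0<c_1\le1/2$ is chosen below.

At step $n_k$ the method forms
\[
B_k=\sum_{j<k}w_{kj}H_j,
\]
computes a $K$-correction $H_k$ of $B_k$, and selects $\phi_{n_k}$ with $H_k$.
For the analysis, define $B_{N+1}$ and $H_{N+1}$ in the same way after step
$n_N$.

Put $V_k=Z_{n_k-1}$ for $k\le N$ and $V_{N+1}=Z_{n_N}$. Let $P_k$ be the
orthogonal projection onto $V_k$, and let $h\in V_{N+1}$ represent $h_{n_N}$. Then
$\n{h}=1/E_{n_N}$ and $P_kH_k=P_kh$. By~\eqref{duality} we have
$\n{H_k-B_k}\le K\n{P_k(H_k-B_k)}$, so that
\begin{equation}\label{budget}
\n{(I-P_k)(H_k-B_k)}^2\le(1-\sigma^2+\omega)\n{H_k-B_k}^2,
\qquad 1\le k\le N+1.
\end{equation}

Choose an orthonormal basis of $V_{N+1}+\spn\{H_1,\dots,H_{N+1}\}$ that contains
a basis of each $V_k$. For a vector $b$ of this basis let $\nu(b)$ be the number
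of spaces $V_k$ orthogonal to $b$, and put
\[
z^b=\br{\ip{H_k}{b}}_{k=1}^{N+1},\qquad\lambda_b=\ip{h}{b}.
\]
Then $z^b_k=\lambda_b$ for $k>\nu(b)$. Multiply~\eqref{budget} by $\kappa_k$ and
sum over $k$. By~\eqref{cholesky} the result is
\[
\sum_bM_{\nu(b)}(z^b)\le(1-\sigma^2+\omega)\sum_b\E(z^b).
\]
Apply Lemma~\ref{lem_column} to each $z^b$, and estimate $\omega\E(z^b)$
by~\eqref{inverse}. If $c_1=c_1(\delta)$ is small enough, the latter term is at
most half of the term $c\n{z^b}_2^2$ of the lemma. We obtain
\[
\sum_b\n{z^b}_2^2+\sum_{k=1}^N|I_k|^{1-2s}\sum_{\nu(b)=k}\ip{H_k-h}{b}^2
\le C\n{h}^2.
\]
The innermost sum equals $\n{P_{k+1}(H_k-h)}^2$. It is at least
$H_k(\phi_{n_k})^2$, because $\phi_{n_k}$ is a unit vector of $V_{k+1}$
orthogonal to $h$. Consequently
\begin{equation}\label{energy}
\sum_{k=1}^N|I_k|\n{H_k}^2+\sum_{k=1}^N|I_k|^{1-2s}H_k(\phi_{n_k})^2
\le\frac{C}{E_{n_N}^2}.
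\end{equation}

On the other hand, $H_k(f)=1$ and $t_{n_k}=(T|I_k|)^s$. So~\eqref{selection}
and~\eqref{target_dual} give
\[
1\le AT^{-s}|I_k|^{-s}H_k(\phi_{n_k})+\epsilon\n{H_k}.
\]
Square this inequality, multiply it by $|I_k|$, and sum over $k\le N$. In view
of~\eqref{energy} we get $E_{n_N}\le C(\epsilon+AT^{-s})$, as required.

If $t_n=t>0$, the first $m$ steps lie in blocks of length $N=O(m)$, where
$\omega=c_1N^{-2s}$. By Lemma~\ref{lem_extension} each of these steps uses
$O(m^{1+2s}\log(m+1))$ requests. Since $2s<1$, the total is $O(m^3)$.

\smallskip
We turn to part~(b). As in the example of~\cite[Section~4]{D17}, the target will
be a combination of two elements of the dictionary, and the selections will be
diverted along an infinite sequence of other elements.

Place the vectors $\Delta_n$ of Lemma~\ref{lem_helix} in $X$ so that their closed
span $W$ has infinite codimension. The non-zero $\Delta_n$ form a Schauder basis
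of $W$. Its partial sum projections $S_n$ onto $\spn\{\Delta_j\}_{j\le n}$ have
norms at most $1/\sigma$. Let $u_n\in W$ be the biorthogonal vectors, with
$u_n=0$ if $t_n=0$. Their span is dense in $W$, and
$t_n\n{u_n}=\n{S_n-S_{n-1}}\le2/\sigma$.

Take an orthonormal basis $\mathcal B$ of $W^\perp$ and distinct vectors
$e,v_0,v_1,\dots$ in it. With $\alpha=\sigma/3$ put
\[
g_\pm=\alpha e\pm\sqrt{1-\alpha^2}\,v_0,\qquad
g_n=\alpha t_n(e-u_n)+\gamma_nv_n\quad(n\ge1),
\]
where $\gamma_n>0$ is chosen so that $\n{g_n}=1$. This is possible since
$\alpha^2(1+4/\sigma^2)<1$. Let $\D$ consist of $g_+$, $g_-$, all the $g_n$, all
vectors of $\mathcal B\setminus\{e,v_0\}$, and their negatives. Its span contains
$\mathcal B$ and all the $u_n$, so $\D$ is a dictionary. Let
$f=(g_++g_-)/2=\alpha e$, and put
\[
\widetilde Z_n=\spn\{e,u_j,v_j:1\le j\le n\},\qquad
Y_n=\spn\{e,\Delta_j,v_j:1\le j\le n\}.
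\]

First, a request $0\ne x\in\widetilde Z_n$ can be answered from $Y_n$. Write
$x=x'+x''$ with $x'\in W$ and $x''\perp W$, and put $y=S_nx'+x''\in Y_n$. Since
$S_n^*x'=x'$, we have $\ip{y}{x}=\n{x}^2$, while $\n{y}\le\n{x}/\sigma$. Thus
$F=\sigma y/\n{x}$ satisfies~\eqref{request}. The request $x=0$ is answered by
$F=0$.

Second, a functional $H\in Y_n$ satisfies
\[
H(g_\pm)=\alpha H(e),\qquad H(g_j)=\alpha t_jH(e)\quad\text{for } j>n,
\]
and vanishes on $\mathcal B\setminus\{e,v_1,\dots,v_n\}$. Hence $\sup_\D H$
either is attained at one of $\pm g_j,\pm v_j$ with $1\le j\le n$, or equals
$\alpha|H(e)|$. In the latter case one of $\pm g_{n+1}$
satisfies~\eqref{selection} at step $n+1$.

By induction, every method has a realization in which, for all $n$, the element
$\phi_n$ lies in $\{\pm g_j,\pm v_j:1\le j\le n\}$, $Z_n\subset\widetilde Z_n$,
and all functionals received before the selection of $\phi_{n+1}$ lie in $Y_n$.
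The vector $y_m=e+\sum_{j\le m}\Delta_j$ is then orthogonal to $\Phi_m$, and
$\ip{y_m}{f}=\alpha$. Therefore
\[
\n{f-G_m}\ge\frac{\alpha}{\n{y_m}}
=\alpha\Big(1+\Big(\sum_{n\le m}t_n^r\Big)^{2s}\Big)^{-1/2}
\ge\frac{\sigma}{5}\Big(1+\sum_{n\le m}t_n^r\Big)^{-s}.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_single}]
Constants may now depend on $a$ and $\delta$. The weights satisfy
$\sum_jw_j=1$ and $w_j=O(j^{-1-a})$. Hence the tails $\tau_n=\sum_{j\ge n}w_j$
satisfy
\[
\tau:=\Big(\sum_{n=1}^m\tau_n^2\Big)^{1/2}\le Cm^{1/2-a}.
\]
On $\ell_2(\mathbb Z)$ let $Wy(n)=\sum_{j\ge1}w_jy(n-j)$ and $\nabla=I-W$. Then
$\n{W}\le1$. The symbol $(1-e^{i\xi})^a$ of $\nabla$ has argument in
$[-\pi a/2,\pi a/2]$, so by Parseval's identity
\[
\n{(\nabla-\cos(\pi a)\nabla^*)y}\le\sin(\pi a)\n{\nabla y}.
\]
If $y$ vanishes for $n>\nu$, then so does $\nabla^*y$. For such $y$ we get
$\n{\one_{n>\nu}\nabla y}\le\sin(\pi a)\n{\nabla y}$, and therefore
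\begin{equation}\label{hankel}
\n{\one_{n>\nu}Wy}\le\tan(\pi a)\n{\one_{n\le\nu}\nabla y},\qquad
|y(\nu)|\le2\n{\nabla y}\le\frac{2\n{\one_{n\le\nu}\nabla y}}{\cos\pi a}.
\end{equation}
For the second estimate we used $y(\nu)=y(\nu)-y(\nu+1)$ and
$|1-e^{i\xi}|\le2|1-e^{i\xi}|^a$.

Fix $m$ with $E_m>0$. Let $P_n$ project orthogonally onto $Z_n$, and let
$h\in Z_m$ represent $h_m$. Then $x_n=P_{n-1}(h-B_n)$ for $n\le m$,
and~\eqref{request} gives
\begin{equation}\label{disc}
\n{H_n-B_n-x_n}=\big\|\sigma\n{x_n}F_n-x_n\big\|\le\sqrt{1-\sigma^2}\,\n{x_n}.
\end{equation}
Choose an orthonormal basis of $Z_m+\spn\{H_1,\dots,H_m\}$ that contains a basis
of each $Z_n$. For a basis vector $b$ let $\nu$ be the least index with
$b\in Z_\nu$, and let $\nu=m$ if $b\perp Z_m$. Put $\lambda_b=\ip{h}{b}$. Put
$y(n)=\ip{H_n-h}{b}$ for $1\le n\le m$, and $y(n)=0$ otherwise. Split
$y=y_-+y_+$ into its parts on $n\le\nu$ and $n>\nu$, and let
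\[
R_b^2=\n{\one_{n\le\nu}\nabla y_-}^2+\n{y_+}^2,\qquad R^2=\sum_bR_b^2.
\]
Since $\ip{B_n}{b}=Wy(n)+\lambda_b(1-\tau_n)$, we have
\[
\begin{array}{lll}
\ip{x_n}{b}=0, & \ip{H_n-B_n-x_n}{b}=\nabla y_-(n)+\lambda_b\tau_n,
& 1\le n\le\nu,\\[2pt]
\ip{x_n}{b}=\lambda_b\tau_n-Wy(n), & \ip{H_n-B_n-x_n}{b}=y_+(n),
& \nu<n\le m.
\end{array}
\]
Thus the $\ell_2$-norm over $n$ of $\ip{H_n-B_n-x_n}{b}$ is at least
$R_b-\tau|\lambda_b|$. By~\eqref{hankel}, that of $\ip{x_n}{b}$ is at most
\[
\tau|\lambda_b|+\tan(\pi a)\n{\one_{n\le\nu}\nabla y_-}+\n{y_+}
\le\tau|\lambda_b|+\frac{R_b}{\cos\pi a}.
\]
Taking $\ell_2$-norms over $b$ and using~\eqref{disc}, we find
\[
R\le2\tau\n{h}+\frac{\sqrt{1-\sigma^2}}{\cos\pi a}\,R.
\]
The last coefficient is less than $1$ because $a<s$. Hence $R\le C\tau\n{h}$.

Let $e_n=\n{P_n(H_n-h)}$. The contribution of $b$ to $\sum_{n=1}^me_n^2$ is at
most $y(\nu)^2+\n{y_+}^2$, which by~\eqref{hankel} is at most $CR_b^2$. Since
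$f\in A_1(\D)$ and $\n{f}\le1$,
\[
e_n\ge H_n(\phi_n)\ge tH_n(f)\ge t(1-e_n),
\]
so that $e_n\ge t/2$. Altogether $mt^2\le CR^2\le Cm^{1-2a}/E_m^2$, which is the
claim.
\end{proof}

\section{Proof of Theorem~\ref{thm_banach}}\label{sec_banach}

We use two classical facts. The first combines the self-duality of
superreflexivity with its description by finite trees, both due to
James~\cite{J1}.

\begin{referencelemma}\label{ref_tree}
Let $X$ be superreflexive and $\theta>0$. There is an integer $l\ge2$ such that
for any $U_1,\dots,U_{2^l}$ in the unit ball of $X^*$, the averages of $U_j$ over
the two halves of some dyadic interval of indices are at distance less than
$\theta$.
\end{referencelemma}

The second is the duality between smoothness and convexity of power type
(see~\cite{Pis} or~\cite{BCL}).

\begin{referencelemma}\label{ref_convex}
If $X\in\mathcal P_q$, there is $c>0$ such that for all $U,V\in X^*$
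\[
\n{\frac{U+V}2}^p+c\n{U-V}^p\le\frac{\n{U}^p+\n{V}^p}2.
\]
\end{referencelemma}

In this section $\HH$ and $d$ denote the current values of $\HH_n$ and $d_n$. For
a fixed $B$, the number $d(B)$ never decreases.

Let $K>1/\sigma$ and $\Lambda>1$, and let $L\ge2$ be an integer. Consider a scheme
that, given $B$, computes some $K$-corrections of $B$ and runs a subroutine $L$
times. The argument $B'$ of each run is a convex combination of the corrections
computed so far. We call the scheme an \emph{amplifier} if, for every $R>0$, it
ends with $d(B)\ge\Lambda R$ whenever each run ends with $d(B')\ge R$.

\begin{lemma}\label{lem_amplifier}
If an amplifier exists, then every $r>r_0=\log L/\log\Lambda$ is attained in $X$
with the error $\delta$.
\end{lemma}

\begin{proof}
Let the procedure $\Pi_0(B)$ consist of one selection with $B$. Let $\Pi_k(B)$ be
the amplifier with the subroutine $\Pi_{k-1}$; it makes $L^k$ selections. Suppose
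that $k\ge1$ and that all these selections have weakness at least $t>0$. We claim
that after $\Pi_k(0)$
\begin{equation}\label{recursion}
E_n\le\max\left\{\frac{2A}{t\Lambda^k},\
\frac{2K\Lambda\epsilon}{\Lambda-1}\right\}.
\end{equation}

Write the right side as $1/(\Lambda^k\varrho)$, and put
$S_j=K\varrho(\Lambda+\dots+\Lambda^j)$ and $S_0=0$. Then $\varrho\le t/(2A)$ and
$\epsilon S_k\le1/2$. We show by induction on $j\le k$ that $\Pi_j(B)$ ends with
$d(B)\ge\Lambda^j\varrho$, provided that $\n{B}\le S_k-S_j$ and, if $j=0$, that
$B(f)=1$.

For $j=0$, inequality~\eqref{target_dual} gives $\sup_\D B\ge1/(2A)$. After the
selection of an element $\phi$ we have $d(B)\ge B(\phi)\ge\varrho$.

Let $j\ge1$, and assume that $\Pi_j(B)$ ends with $d(B)<\Lambda^j\varrho$. Then
all the corrections of $B$ lie within $K\Lambda^j\varrho$ of $B$. So every
argument $B'$ satisfies $B'(f)=1$ and $\n{B'}\le S_k-S_{j-1}$. By the induction
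hypothesis every run ends with $d(B')\ge\Lambda^{j-1}\varrho$, which contradicts
the definition of an amplifier. Taking $j=k$ and $B=0$, and using
$d(0)=1/E_n$, we get~\eqref{recursion}.

Now take a block as in Lemma~\ref{lem_blocks}, and let $t_1^*\ge t_2^*\ge\dots$
be its weakness parameters in decreasing order. Let $N$ maximize
$t_N^*N^{1/r_0}$. Then
\[
T\le\br{t_N^*N^{1/r_0}}^r\sum_{j\ge1}j^{-r/r_0}.
\]
If $L^k\le N<L^{k+1}$, it follows that $t_N^*\Lambda^k\ge c'\,T^{1/r}$, where
$c'>0$ depends only on $r$, $L$ and $\Lambda$. For $k\ge1$, run $\Pi_k(0)$ on the
$L^k$ steps of the block with the largest weakness, and select with $H=0$ at the
other steps. These extra selections only shrink $\HH$, and do not affect the
argument above or the two amplifiers constructed below. Then~\eqref{recursion}
gives the hypothesis of Lemma~\ref{lem_blocks}. For $k=0$ the number $T$ is
bounded, and the estimate $E_n\le\epsilon+A$ suffices.
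\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_banach}]
For part~(a) let $K=2/\sigma$, and take $l$ from Lemma~\ref{ref_tree} with
$\theta=1/(2K)$. Given $B$, compute $K$-corrections $U_1,\dots,U_{2^l}$ of $B$
one after another. Each index $j<2^l$ is the last index in the left half of
exactly one dyadic interval. After computing $U_j$, run the subroutine at the
average of the $U_i$ over this left half.

Suppose that every run ends with $d(B')\ge R$. The average over the right half of
a dyadic interval belongs to the set $\HH$ as it stood after the run for the left
half. So the two averages are at least $R$ apart. If at the end $d(B)<2R$, the
functionals $(U_j-B)/(2KR)$ contradict Lemma~\ref{ref_tree}. We have thus built
an amplifier with $L=2^l-1$ and $\Lambda=2$, and Lemma~\ref{lem_amplifier}
applies.

\smallskip
For part~(b) take $c$ from Lemma~\ref{ref_convex}. Choose $L$ so large that
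$\Lambda=(cL)^{1/p}>1$ and $\log L/\log\Lambda<r$. Then choose $K>1$ with
$L(K^p-1)\le1$, and $\delta>0$ with $1/\sigma<K$. Given $B$, for $j=1,\dots,L$
compute a $K$-correction $U_j$ of $B$ and run the subroutine at $U_j$.

Let $\HH^{(j)}$ be the set $\HH$ at the time when $U_j$ is computed, let
$\HH^{(L+1)}$ be the final set, and put $a_j=\dist(B,\HH^{(j)})$. Let $V_j$ be a
point of $\HH^{(j+1)}$ nearest to $B$. If every run ends with $d(U_j)\ge R$, then
$\n{U_j-V_j}\ge R$. The midpoint of $U_j$ and $V_j$ lies in $\HH^{(j)}$, so
Lemma~\ref{ref_convex}, applied to $U_j-B$ and $V_j-B$, gives
\[
a_j^p+cR^p\le\frac{K^pa_j^p+a_{j+1}^p}2.
\]
Hence $2cR^p\le a_{j+1}^p-a_j^p+(K^p-1)a_{L+1}^p$. Summing over $j$ we obtain
$2cLR^p\le2a_{L+1}^p$, that is, $a_{L+1}\ge\Lambda R$. The scheme is an
amplifier, and Lemma~\ref{lem_amplifier} completes the proof.
\end{proof}

\section{The role of reflexivity and superreflexivity}\label{sec_reflexive}

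In this section $t_n=t\in(0,1)$. Both negative statements of
Theorem~\ref{thm_spaces} use a dictionary that lies in a hyperplane except for
one pair of elements.

\begin{lemma}\label{lem_hyperplane}
Let $\dim X\ge2$, let $V\in X^*$ have norm one, and let $c>0$. There are a
dictionary $\D$ and an element $f\in\D$ with $\dist(f,\ker V)\ge c'$, where
$c'>0$ depends only on $c$ and $t$, such that the following holds. If $H\in X^*$
is annihilated by a unit vector $x^{**}\in X^{**}$ with $x^{**}(V)\ge c$, then
some element of $\D\cap\ker V$ satisfies~\eqref{selection}.
\end{lemma}

\begin{proof}
Choose $0<\eta<1/2$ with $t\br{1+\eta(1+1/c)}<1-\eta$. Take unit vectors
$u\in\ker V$ and $v$ with $V(v)\ge1/2$, and put $f=(u+\eta v)/\n{u+\eta v}$. Then
$V(f)\ge\eta/3$. Let $\D$ consist of $\pm f$ and the unit sphere of $\ker V$.

Let $H\ne0$ be as in the statement, and let $\mu$ be its norm on $\ker V$. Then
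$\mu=\n{H-\lambda V}$ for some $\lambda$. Applying $x^{**}$ we get
$c|\lambda|\le\mu$, so that $\n{H}\le(1+1/c)\mu$. In particular $\mu>0$, and
\[
t\sup_{g\in\D}H(g)\le t\,\frac{1+\eta(1+1/c)}{1-\eta}\,\mu<\mu.
\]
The claim follows. The case $H=0$ is trivial.
\end{proof}

We also need the following result of Singer~\cite{Sin} and
Pe\l czy\'nski~\cite{Pel}.

\begin{referencelemma}\label{ref_basic}
Every non-reflexive Banach space contains a normalized basic sequence whose
convex hull is at a positive distance from zero.
\end{referencelemma}

\begin{proof}[Proof of Theorem~\ref{thm_spaces}]
Let $X$ be reflexive. The method works in stages. At stage $j$ it computes a
$(2/\sigma)$-correction $U_j$ of $0$. It then makes one selection with each
convex combination of $U_1,\dots,U_j$ whose coefficients are multiples of $1/j!$.
The outputs are chosen as in~\eqref{output}.

Suppose that $E_n\not\to0$. By~\eqref{duality} the sequence $\{U_j\}$ is bounded,
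so it has a weak cluster point $U$. We have $U(f)=1$ and $U(\phi_n)=0$ for all
$n$. Since $U\ne0$, the number $\mu=\sup_\D U$ is positive. By Mazur's theorem
some rational convex combination $B$ of the $U_j$ satisfies $\n{B-U}<t\mu/2$.
This $B$ is used at some step $n$, and then
\[
t\mu/2>B(\phi_n)\ge t\br{\mu-\n{B-U}}>t\mu/2.
\]
The contradiction shows that the method converges.

Let $X$ be non-reflexive and $\delta>1/2$. We use a norming hyperplane of $X^*$,
as in Dixmier~\cite{Dix}. Choose $0<\theta<1$ with $\theta/(1+\theta)>\sigma$. By
the Riesz lemma there is a unit vector $x^{**}\in X^{**}$ with
$\dist(x^{**},X)\ge\theta$. Let $Y=\ker x^{**}$. For $0\ne x\in X$,
\begin{align*}
\sup_{F\in Y,\ \n{F}\le1}F(x)&=\inf_\lambda\n{x-\lambda x^{**}}\\
&\ge\inf_\lambda\max\{\n{x}-|\lambda|,\ \theta|\lambda|\}
=\frac{\theta\n{x}}{1+\theta}>\sigma\n{x}.
\end{align*}
So all requests can be answered from $Y$. Take a unit functional $V$ with
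$x^{**}(V)\ge1/2$, and take $\D$ and $f$ from Lemma~\ref{lem_hyperplane}. Every
method has a realization in which all the $\phi_n$ lie in $\ker V$, and then
$\n{f-G_n}\ge c'$ for all $n$. This proves part~(a).

\smallskip
If $X$ is superreflexive, the uniform convergence in part~(b) follows from
Theorem~\ref{thm_banach}. Let $X$ be not superreflexive. Apply
Lemma~\ref{ref_basic} to a non-reflexive space finitely representable in $X$, and
use the separation theorem. We get constants $K_0\ge1$ and $c>0$ such that for
every $N$ there are unit vectors $x_1,\dots,x_N\in X$ with basis constant at most
$K_0$, and a unit functional $V$ with $V(x_i)\ge c$ for all $i$. Define $\delta$
by $\sigma=1/(1+4K_0)$.

Fix $m$. Choose an integer $M$ so large that a ball of radius $2$ in a normed
space of dimension at most $m$ cannot contain $M$ points at mutual distances at
least $1/(2K_0)$. Let $N=M^m$, and take $\D$ and $f$ from
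Lemma~\ref{lem_hyperplane}. Given a method, we construct a realization together
with intervals of indices
\[
\{1,\dots,N\}=J_0\supset J_1\supset\dots\supset J_m,\qquad|J_n|=M^{m-n}.
\]

As soon as $Z_{n-1}$ is known, split $J_{n-1}$ into $M$ equal intervals, and
consider the span of the $x_i$ over each of them. Unit vectors from different
spans are at least $1/K_0$ apart. By the choice of $M$, one of the spans contains
no unit vector within $1/(4K_0)$ of $Z_{n-1}$. Denote this span by $W_n$ and its
interval by $J_n$. For $x\in Z_{n-1}$ and $y\in W_n$,
\[
\n{x}\le\n{x-y}+\n{y}\le(1+4K_0)\n{x-y}.
\]
By the Hahn--Banach theorem, all requests from $Z_{n-1}$ can be answered by
functionals that vanish on $W_n$.

The spaces $W_n$ decrease. Hence the functional used in the $n$-th selection
vanishes at every $x_i$ with $i\in J_n$. By Lemma~\ref{lem_hyperplane} we may take
$\phi_n\in\ker V$ for all $n\le m$. Then $\n{f-G_m}\ge c'$, where $c'$ does not
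depend on $m$. So no $\delta$-greedy method converges uniformly.
\end{proof}

\end{document}
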